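# Exact Bias Removal in Closed Loop System Identification from Logarithmically Many Runs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feedback makes the inputs of a linear time invariant (LTI) system depend on its noise, and this biases estimates of its impulse response. Jones, Dahleh and Hosoi construct an unbiased estimator from $T$ runs of length $T$ whose inputs span $\mathbb R^T$ and are independent of the noise. We remove both conditions and determine exactly how many runs are needed. Under unknown causal feedback with delay $d$, which may be retuned between runs, the first $r$ impulse response parameters have an unbiased estimator from $n$ runs if and only if $r\le d(2^n-1)$. The only excitation required is a first input bounded away from zero. The converse applies to every estimator, however long the runs are. For independent runs we prove an asymptotically matching lower bound for smooth estimators. We also construct an exactly unbiased estimator that is consistent under every admissible feedback law and that asymptotically attains the Cramér–Rao bound when the average input Gram matrix has a deterministic limit.**

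***Index Terms*—Closed Loop System Identification, Unbiased Estimation, LTI Systems**

## I. Introduction

Records of a dynamical system are usually taken while a controller, an operator or a policy maker is reacting to its outputs. The rule behind these reactions is often unknown, and it may change from one run to the next. Estimates from such records are typically biased. This matters most when many small studies are pooled, since averaging removes variance but leaves bias in place.

Jones, Dahleh and Hosoi [1] ask when several runs can be combined into an unbiased estimate of the first $r$ impulse response parameters. Their Theorem IV.8 does this by synthesizing a unit impulse from $T$ linearly independent input sequences. Their Theorem IV.9 averages over such groups to obtain consistency. Both are proved under the standing assumption that the inputs are independent of the noise, which excludes feedback from measured outputs. This paper answers the question when that feedback is present. With unit delay, for example, ten runs suffice for 1023 parameters, and no estimator can do the same with nine.

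Finite sample error bounds for independent random inputs are given in [2]–[4]. In closed loop, consistency is classical [5], [6], and finite sample bounds appear in [7], [8]. The recent work [9] handles an unknown controller by using a known injected excitation as an instrument. These closed loop results control the size of the error, but they do not make its mean zero.

The closest statistical work is online debiasing [10], [11], which corrects least squares with weights that depend only on the past and leaves a bias that vanishes asymptotically. The correction in [12] for regressors subject to feedback is also asymptotic. Exact unbiasedness is impossible when regressors and errors are only assumed uncorrelated [13, Lemma 2], and it is possible in adaptive trials whose randomization probabilities are known [14]. To our knowledge, neither an exactly unbiased impulse response estimator under unknown feedback nor the number of runs it requires was previously known.

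Several of our tools have precedents. Predictable weights and the residual correction in (8) come from online debiasing. Processing data backwards to break dependence is the idea of reverse experience replay [15]. Our doubling schedule resembles fast inversion of power series [16]. Lemma IV.3 is in the spirit of the characterization of feedback robust moment conditions in [17].

Section II gives the model, and Section III explains the bias that feedback creates. Section IV contains the algorithm, the exact threshold (Theorem IV.5), the bound for independent runs (Theorem IV.7) and the consistency result (Theorem IV.8). Section V works out two examples, and Section VI concludes.

## II. Notation and Preliminaries

As in [1], a single input, single output system $(A,B,C)$ is started from rest in each run and observed in measurement noise. Its impulse response parameters are $g_j=CA^jB$. Shifting the output index by one, we write the data from run $i=1,\dots,n$ as

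$$y_{i,t}=\sum_{j=0}^{t}g_ju_{i,t-j}+e_{i,t}=\varphi_{i,t}^\top G+e_{i,t},\qquad 0\le t<T. \tag{1}$$

Here $\varphi_{i,t}=(u_{i,t},\dots,u_{i,0},0,\dots,0)^\top$, $G_r=(g_0,\dots,g_{r-1})^\top$ and $G=G_T$. In matrix form, $Y_i=U_iG+E_i$ with $U_i$ lower triangular Toeplitz. The order of the system is unknown, so $G$ ranges over $\mathbb R^T$. Matrix norms are operator norms.

Fix an integer delay $d\ge1$, and order the pairs $(i,t)$ lexicographically. The inputs *committed at* $(i,t)$ are all inputs of earlier runs, together with $u_{i,s}$ for $s\le t+d-1$. An experiment is *admissible* if it satisfies the following two conditions.

**(A1)** There is a filtration $\mathcal F_{i,t}$ for which the inputs committed at $(i,t)$ and the noise before $(i,t)$ are $\mathcal F_{i,t}$-measurable, and
$$\mathbb E[e_{i,t}\mid\mathcal F_{i,t}]=0,\qquad \mathbb E[e_{i,t}^2\mid\mathcal F_{i,t}]=\sigma^2>0.$$

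**(A2)** For some $c>0$, $|u_{i,0}|\ge c$ for all $i$. For every $q\ge1$, $\sup_{i,t}\mathbb E|u_{i,t}|^q<\infty$.

Thus $u_{i,t}$ may be a nonlinear, time varying, randomized function of all earlier runs and of $y_{i,0},\dots,y_{i,t-d}$. The case $d=1$ covers every causal controller. The moment condition, which [1] does not need, ensures that expectations exist. It holds for bounded inputs, and for linear feedback with bounded gains and references under Gaussian noise.

## III. Motivation and Problem Formulation

An estimator is a measurable function of the inputs and outputs. It is *unbiased* for $G_r$ if it is integrable with mean $G_r$ for every $G$ and every admissible experiment. We want to know for which $n$ such an estimator exists.

Omitted variable bias can be avoided by regressing on all $T$ parameters. From one run this gives $U_1^{-1}Y_1=G+U_1^{-1}E_1$. Under feedback, however, $U_1^{-1}$ depends on $E_1$. With $u_{1,0}=1$, the error in $g_1$ is $e_{1,1}-u_{1,1}e_{1,0}$, whose mean is in general nonzero when $u_{1,1}$ responds to $y_{1,0}$. So, contrary to a remark in [1, Section III], this estimator is biased in closed loop.

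### A. Error From Noise

The bias arises when a noise term is multiplied by an input that could have reacted to it. We therefore call

$$\hat G_r=\sum_{i,t}w_{i,t}y_{i,t}$$

*predictable* if each $w_{i,t}\in\mathbb R^r$ is a square integrable function of the inputs committed at $(i,t)$, and $\sum_{i,t}w_{i,t}\varphi_{i,t}^\top=[I_r\;\,0]$. The error is then $\sum w_{i,t}e_{i,t}$, a sum of martingale differences. Hence

$$\mathbb E\hat G_r=G_r,\qquad \operatorname{Cov}(\hat G_r)=\sigma^2\,\mathbb E\sum_{i,t}w_{i,t}w_{i,t}^\top. \tag{2}$$

The difficulty is to satisfy the identity for the weights exactly, when each weight must be chosen before the later inputs are known.

## IV. Bias Elimination Methods

A small case shows how this can be done.

**Example IV.1.** *Take $d=1$ and two runs with $u_{1,0}=u_{2,0}=1$. Set*
$$\hat g_0=y_{2,0},\qquad \hat g_1=y_{1,1}-u_{1,1}\hat g_0,\qquad \hat g_2=y_{1,2}-u_{1,1}\hat g_1-u_{1,2}\hat g_0.$$
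*The errors are*
$$e_{2,0},\qquad e_{1,1}-u_{1,1}e_{2,0},\qquad e_{1,2}-u_{1,1}e_{1,1}+(u_{1,1}^2-u_{1,2})e_{2,0}.$$
*Each has mean zero. Continuing to $g_3$ in the same run would introduce the product $u_{1,2}e_{1,1}$, which need not have mean zero.*

### A. Bias Elimination Algorithm

In general we deconvolve, and move to the preceding run just before a harmful product appears. Write $L(r)=\lceil\log_2(1+r/d)\rceil$.

---

**Algorithm 1** Reverse Doubling Deconvolution

- Take $1\le r\le T$ and $n\ge L(r)$ runs, in the order in which they were collected.
- For $t=0,\dots,r-1$, put $i=n-\lfloor\log_2(1+t/d)\rfloor$ and compute
$$\hat g_t=\frac1{u_{i,0}}\Big(y_{i,t}-\sum_{j<t}u_{i,t-j}\,\hat g_j\Big).$$
- Return $\hat G_r=(\hat g_0,\dots,\hat g_{r-1})^\top$.

---

**Proposition IV.2.** *The output of Algorithm 1 is predictable, and hence unbiased. Its weights are polynomials in the inputs and the reciprocals $1/u_{i,0}$. If also $\|U_i\|\le\beta$ and $\|U_i^{-1}\|\le\gamma$ almost surely for all $i$, then*
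$$\mathbb E\|\hat G_r-G_r\|^2\le\sigma^2\gamma^2\,r^{\,1+\log_2(1+\beta^2\gamma^2)}.$$

*Proof.* Let $m_\ell=\min\{r,d(2^\ell-1)\}$. Stage $\ell=1,\dots,L(r)$ uses run $i=n+1-\ell$ for the indices $m\le t<m'$, where $m=m_{\ell-1}$ and $m'=m_\ell\le2m+d$. These rows of (1) read

$$Y^\circ=HG_m+V(g_m,\dots,g_{m'-1})^\top+E^\circ,$$

where $H$ is a submatrix of $U_i$ and $V$ is the leading square block of $U_i$ of size $m'-m$. The stage computes $V^{-1}(Y^\circ-H\hat G_m)$.

Suppose inductively that $\hat G_m$ is predictable and uses only outputs of runs after $i$. This is vacuous for $m=0$. The matrix $V$ involves only inputs $u_{i,s}$ with
$$s\le m'-m-1\le m+d-1.$$
These are committed at $(i,m)$, so the weights on $Y^\circ$ have the required dependence. The new weights on later runs are the old ones multiplied by $-V^{-1}H$, and all inputs of run $i$ are committed in those runs.

With the noise terms set to zero, the stage returns the true parameters for every $G$, which is the required identity. The weights have the stated polynomial form, so all their moments are finite by (A2). Thus $\hat G_{m'}$ is predictable.

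Let $W_\ell=\sum\|w_{i,t}\|^2$ for the weights of $\hat G_{m_\ell}$. Since $\|H\|\le\beta$ and $\|V^{-1}\|\le\gamma$,
$$W_\ell\le(1+\beta^2\gamma^2)W_{\ell-1}+\gamma^2(m_\ell-m_{\ell-1}),\qquad W_0=0.$$
Hence $W_{L(r)}\le\gamma^2r(1+\beta^2\gamma^2)^{L(r)-1}$. Now use (2) and $L(r)-1\le\log_2r$. □

Some conditioning hypothesis is needed for a polynomial variance bound. If $T=r$, the noise is Gaussian and every run uses the input $(1,-2,0,\dots,0)$, the Cramér–Rao bound for $g_{r-1}$ is at least $\sigma^24^{r-1}/n$.

### B. Optimality of the Algorithm

We now show that no estimator can use fewer runs. Throughout this subsection the noise is i.i.d. $\mathcal N(0,\sigma^2)$, and $\sigma$ may be known.

Let $\mathcal U$ be the set of input arrays with $u_{i,0}=1$ and all other entries in $\{0,1\}$. A *switching experiment* is specified by a pair $(i,t)$, two arrays $u,u'\in\mathcal U$ that agree on the inputs committed at $(i,t)$, and a Borel set $\mathcal B$. It applies $u'$ if the outputs up to and including $y_{i,t}$ lie in $\mathcal B$, and applies $u$ otherwise. These experiments are admissible, and they include the fixed inputs $u=u'$.

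The next lemma extracts predictable weights from an arbitrary unbiased estimator.

**Lemma IV.3.** *Suppose a scalar estimator $\psi$ is integrable with mean $f(G)$ for every $G$ and every switching experiment. Then $f$ has partial derivatives everywhere. For each $G$ there are numbers $a_{i,t}(u)$, depending on $u$ only through the inputs committed at $(i,t)$, such that*
$$\sum_{i,t}a_{i,t}(u)\varphi_{i,t}(u)=\nabla f(G)\qquad\text{for all }u\in\mathcal U. \tag{3}$$

*Proof.* Fix $G$ and number the pairs $(i,t)$ in order as $\nu=1,\dots,nT$. Let $U$ be the stack of the matrices $U_i$, and put
$$\psi^u=\psi(u,UG+e),\qquad \psi^u_\nu=\mathbb E[\psi^u\mid e_1,\dots,e_\nu].$$

Suppose $u$ and $u'$ agree on the inputs committed at $\nu$. Under either array, the first $\nu$ outputs are the same translate of $(e_1,\dots,e_\nu)$. Comparing a switching experiment with the fixed input $u$ shows that $\psi^{u'}-\psi^u$ integrates to zero over every event determined by $e_1,\dots,e_\nu$. Therefore
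$$\psi^u_\nu=\psi^{u'}_\nu\quad\text{almost surely}. \tag{4}$$

If $\psi$ has finite variance, one can take $a_\nu(u)=\sigma^{-2}\mathbb E[\psi^u_\nu e_\nu]$. To avoid that assumption, let $J_\nu$ be the linear space of $x\in\mathbb R^\nu$ for which $\psi^u_\nu\sum_{\mu\le\nu}x_\mu e_\mu$ is integrable. Let $\Lambda_\nu(x)$ be the expectation of this product divided by $\sigma^2$. We choose $a_1,a_2,\dots$ successively so that
$$\Lambda_\nu(x)=\sum_{\mu\le\nu}a_\mu x_\mu\qquad\text{on }J_\nu.$$

If $x\in J_\nu$ and $x_\nu=0$, conditioning shows that its first $\nu-1$ coordinates lie in $J_{\nu-1}$ and give the same value of $\Lambda$. So the linear functional $\Lambda_\nu(x)-\sum_{\mu<\nu}a_\mu x_\mu$ on $J_\nu$ vanishes when $x_\nu=0$. It therefore equals $a_\nu x_\nu$ for some $a_\nu$, which we take to be zero if $x_\nu$ vanishes on all of $J_\nu$. This choice is determined by $\psi_1^u,\dots,\psi_\nu^u$. By (4), it depends only on the inputs committed at $\nu$.

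Finally, for $h\in\mathbb R^T$ and real $\theta$,
$$f(G+\theta h)=\mathbb E\Big[\psi^u\exp\Big(\frac{\theta\,e^\top Uh}{\sigma^2}-\frac{\theta^2\|Uh\|^2}{2\sigma^2}\Big)\Big].$$
The integral converges absolutely for every $\theta$. Hence $Uh\in J_{nT}$, and we may differentiate under the expectation. The derivative at zero is $\Lambda_{nT}(Uh)=\sum_\nu a_\nu\varphi_\nu^\top h$, which proves (3). □

Let $\mathcal V_m$ be the space of vectors $(v_0,\dots,v_{T-1})$ with $v_j=0$ for $j\ge m$. The following lemma limits what one run can add. We drop the run index.

**Lemma IV.4.** *Let $v\in\mathbb R^T$ be fixed, and let $a_t(u)$ depend only on the $u_s$ with $s\le t+d-1$. If*
$$v-\sum_ta_t(u)\varphi_t(u)\in\mathcal V_m\qquad\text{for all }u\in\{1\}\times\{0,1\}^{T-1},$$
*then $v\in\mathcal V_{2m+d}$.*

*Proof.* Suppose the last nonzero coordinate of $v$ has index $k\ge2m+d$. For $j\ge m$, the hypothesis says
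$$a_j=v_j-\sum_{t>j}a_tu_{t-j}.$$
Solving downwards gives $a_j=0$ for $j>k$ and $a_k=v_k$. By induction, for $m\le j<k$,
$$a_j=-v_ku_{k-j}+\text{a function of }u_1,\dots,u_{k-j-1}.$$
So $a_m$ changes when $u_{k-m}$ alone is changed. This is impossible because $k-m\ge m+d$. □

These lemmas give the main result.

**Theorem IV.5.** *Let $1\le r\le T$. An unbiased estimator of $G_r$ from $n$ runs exists if and only if*
$$r\le d(2^n-1).$$
*When this holds, Algorithm 1 is such an estimator. Moreover, any function $f(G)$ that has an unbiased estimator, even just over the Gaussian switching experiments, depends only on the $g_j$ with $j<d(2^n-1)$.*

*Proof.* Sufficiency is Proposition IV.2. For the last claim, fix $G$, take the weights of Lemma IV.3, and define
$$v^{(i)}(u)=\sum_{l>i}\sum_ta_{l,t}\varphi_{l,t}=\nabla f(G)-\sum_{l\le i}\sum_ta_{l,t}\varphi_{l,t}.$$
The second expression shows that $v^{(i)}$ depends only on the inputs of runs $1,\dots,i$. The first gives $v^{(n)}=0\in\mathcal V_0$.

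Suppose $v^{(i)}(u)\in\mathcal V_m$ for all $u$. Fix the inputs of the runs before $i$, which fixes $v^{(i-1)}$. For every input of run $i$,
$$v^{(i-1)}-\sum_ta_{i,t}\varphi_{i,t}=v^{(i)}\in\mathcal V_m.$$
Lemma IV.4 gives $v^{(i-1)}\in\mathcal V_{2m+d}$. After $n$ steps,
$$\nabla f(G)=v^{(0)}\in\mathcal V_{d(2^n-1)}.$$
Since $G$ was arbitrary, $f$ does not depend on the later coordinates. Taking $f(G)=g_{r-1}$ proves necessity. □

This contains the existence statement of [1, Theorem IV.8]. When inputs are independent of the noise, we may condition on them and take $d=T$. A spanning family has a run with nonzero first input, and that run suffices. Under causal feedback, in contrast, one run of any length gives an unbiased estimate of $g_0$ and of no later parameter.

### C. Independent Runs

The converse above lets a controller remember earlier runs. One might hope that a bounded number of runs would suffice if the runs were known to be independent. We rule this out for smooth estimators.

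Let $u^\circ$ be the array in which every run is a unit impulse. Call $\psi(u,y)$ *smooth* if, for $u$ near $u^\circ$, it is $n$ times continuously differentiable in $u$, with derivatives of orders $0,\dots,n$ bounded by a fixed polynomial in $\|y\|$. Least squares, ridge regression and Algorithm 1 are smooth.

We need a combinatorial lemma. Fix an integer $K\ge1$. For $s\in\mathbb Z_{\ge0}^n$ write $|s|=\sum s_i$, and call $s$ *heavy* if
$$|s|+s_i>K\quad\text{whenever }s_i>0.$$
In particular, the zero vector is heavy.

**Lemma IV.6.** *There is a function $\lambda:\mathbb Z_{\ge0}^n\to\mathbb Z$ such that $\lambda(0)=1$, the sum of $\lambda$ along every line parallel to a coordinate axis is zero, and every $s$ in its support is heavy with $|s|\le K(1-2^{-n})+n$.*

*Proof.* Let $D$ be the set of $s$ for which there is no nonzero heavy $m$ with $m\le s$ coordinatewise. It contains $0$ and is closed downwards.

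Take $s\in D$, and by symmetry assume $s_1\ge\dots\ge s_n$. Let $S_j=s_1+\dots+s_j$. The vector $(s_1,\dots,s_j,0,\dots,0)$ is either zero or not heavy, and in both cases $S_j+s_j\le K$. Hence $K-S_{j-1}\le2(K-S_j)$ for each $j$, which gives $|s|\le K(1-2^{-n})$.

Define $\lambda$ by the polynomial identity
$$\sum_s\lambda(s)x^s=\prod_{i=1}^n(1-x_i)\sum_{s\in D}x^s.$$
This is the standard $K$-polynomial of a monomial ideal [18]. Clearly $\lambda(0)=1$ and the degree bound holds. Setting $x_i=1$ shows that line sums in direction $i$ vanish.

Suppose $s$ is not heavy, so that $s_i>0$ and $|s|+s_i\le K$ for some $i$. Any heavy $m\le s$ has $m_i<s_i$, since otherwise $K<|m|+m_i\le|s|+s_i$. Thus, for $s'\le s$ with $s_i'=s_i$, lowering the $i$th coordinate by one does not change membership in $D$. Writing $\mathbf 1_I$ for the indicator vector of $I$, we have
$$\lambda(s)=\sum_{I\subseteq\{1,\dots,n\}}(-1)^{|I|}\,\mathbb 1\{s-\mathbf 1_I\in D\}.$$
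The terms for $I\not\ni i$ and $I\cup\{i\}$ cancel, so $\lambda(s)=0$. □

**Theorem IV.7.** *Suppose a smooth estimator is unbiased for $g_k$, where $k<T$, over all admissible experiments with $n$ independent runs and i.i.d. $\mathcal N(0,\sigma^2)$ noise. Then*
$$k+d-1\le(n+d-2)2^n.$$
*In particular, for $d=1$ and $2\le r\le T$, the least number of independent runs that permits a smooth unbiased estimator of $G_r$ lies between $\log_2r-\log_2\log_2r$ and $\lceil\log_2(r+1)\rceil$.*

*Proof.* Work at $G=0$, with $u_{i,0}=1$ and $u$ in a small box around $u^\circ$. The functions
$$a_{i,t}(u)=\sigma^{-2}\mathbb E[\psi(u,e)e_{i,t}]$$
are $n$ times continuously differentiable. Switching the inputs $u_{i,s}$, $s\ge t+d$, according to $y_{i,t}$ keeps the runs independent. As in (4), it follows that $\mathbb E[\psi(u,e)\mid e_{i,t}]$, and hence $a_{i,t}$, does not depend on those inputs. Differentiating the mean in $G$ as in Lemma IV.3 gives, for $0\le j<T$,
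$$\sum_i\Big(a_{i,j}+\sum_{t=1}^{T-1-j}u_{i,t}\,a_{i,j+t}\Big)=\mathbb 1\{j=k\}. \tag{5}$$

For $s\in\mathbb Z_{\ge0}^n$ with $|s|\le k$, define
$$\partial^s=\prod_{i:s_i>0}\frac{\partial}{\partial u_{i,s_i}},\qquad P_i(s)=\partial^sa_{i,k-|s|}(u^\circ).$$
Let $s^{[i]}$ be $s$ with its $i$th coordinate replaced by zero. Apply $\partial^s$ to (5) with $j=k-|s|$, and evaluate at $u^\circ$:
$$\sum_iP_i(s)+\sum_{i:s_i>0}P_i(s^{[i]})=\mathbb 1\{s=0\}. \tag{6}$$

Put $K=k+d-1$, and suppose that $K>(n+d-2)2^n$. If $s$ is heavy and $s_i>0$, then $s_i\ge k-|s|+d$, so $P_i(s)=0$. If $s_i=0$, then $s=s^{[i]}$. For heavy $s$ with $|s|\le k$, equation (6) therefore becomes
$$\sum_{i=1}^nP_i(s^{[i]})=\mathbb 1\{s=0\}. \tag{7}$$

Every $s$ in the support of $\lambda$ is heavy and has $|s|\le K-K2^{-n}+n<k+1$. We may thus multiply (7) by $\lambda(s)$ and sum. The left side sums to zero, because $P_i(s^{[i]})$ is constant along lines in direction $i$. The right side sums to one, a contradiction.

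For $d=1$ and $k=r-1$ we obtain $r\le(n-1)2^n+1\le n2^n$, which implies the stated lower bound. The upper bound is Proposition IV.2. □

### D. Consistency and Efficiency

Averaging Algorithm 1 over disjoint blocks of runs already gives an unbiased estimator with mean squared error $O(1/n)$, by (2). That estimator ignores most outputs. To use them, we let least squares type weights handle most of the runs, and reserve Algorithm 1 for cancelling what those weights leave over.

Put $L=L(T)$, $N=\lfloor n/L\rfloor$ and $p=\lfloor\sqrt N\rfloor$, and assume $N\ge4$. Divide the first $NL$ runs into $N$ consecutive blocks. For block $b$, let $\tilde G_b$ be the output of Algorithm 1 with $r=T$, and set
$$\Gamma_b=\sum_{i\in b}U_i^\top U_i,\qquad M=\Big(\frac1p\sum_{b\le p}\Gamma_b\Big)^{-1},\qquad R_b=I-\frac MN\sum_{p<a\le b}\Gamma_a.$$
Let $\tau$ be the first $b\ge p$ for which either $\|R_b\|>2(N-b)/N$ or $b=N-p$. Define
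$$\hat G=\frac MN\sum_{p<b\le\tau}\sum_{i\in b}U_i^\top Y_i+\frac{R_\tau}{N-\tau}\sum_{b>\tau}\tilde G_b. \tag{8}$$

**Theorem IV.8.** *Fix $T$, and consider an infinite sequence of runs satisfying (A1) and (A2). For every $n\ge4L$, the estimator (8) satisfies*
$$\mathbb E\hat G=G,\qquad \mathbb E\|\hat G-G\|^2\le C_0\sigma^2/n,$$
*where $C_0$ depends only on $T$, $d$ and the constants in (A2). If also $n^{-1}\sum_{i\le n}U_i^\top U_i\to\Sigma$ almost surely, where $\Sigma$ may be random, then $\Sigma$ is almost surely invertible and*
$$n\operatorname{Cov}(\hat G)\to\sigma^2\,\mathbb E[\Sigma^{-1}].$$

*Proof.* Let $Z_b$ be the sum of the squared norms of the weights of $\tilde G_b$. By (A2), each moment of $Z_b$, $\|\Gamma_b\|$ and $\|\Gamma_b^{-1}\|$ is bounded uniformly in $b$. For the last of these, note that $\|\Gamma_b^{-1}\|\le\|U_i^{-1}\|^2$ for $i\in b$, and that $U_i^{-1}$ is polynomial in the inputs and $1/u_{i,0}$.

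Concavity of the least eigenvalue and convexity of $1/x$ give $\|M\|\le p^{-1}\sum_{b\le p}\|\Gamma_b^{-1}\|$. Since $p\ge\sqrt N/2$, we also have $\max_b\|\Gamma_b\|/p\le2(N^{-1}\sum_b\|\Gamma_b\|^2)^{1/2}$. Therefore
$$\rho=4+\|M\|\max_{b\le N}\|\Gamma_b\|/p$$
has every moment bounded uniformly in $N$.

If $\tau=p$, then $\|R_\tau\|=1\le2(N-\tau)/N$. Otherwise
$$\|R_\tau\|\le\frac{2(N-\tau+1)}N+\frac{\|M\|\,\|\Gamma_\tau\|}N.$$
As $N-\tau\ge p$, in both cases
$$\|R_\tau\|\le\rho\,(N-\tau)/N. \tag{9}$$

For $b>p$, the matrix $M$ and the event $\{b\le\tau\}$ are determined by the inputs of blocks before $b$. On $\{b>\tau\}$, so are $\tau$ and $R_\tau$. Hence the weights of (8) depend only on committed inputs. They are square integrable by the bounds above, and $\sum w_{i,t}\varphi_{i,t}^\top=(I-R_\tau)+R_\tau=I$. So $\hat G$ is predictable.

By (2), $\hat G$ is unbiased with covariance $\sigma^2\mathbb EQ$, where
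$$NQ=(I-R_\tau)M+NQ'$$
and $Q'\succeq0$ collects the blocks after $\tau$. By (9) and the Cauchy–Schwarz inequality,
$$N\operatorname{tr}Q'\le\frac{\rho^2}N\sum_{b>\tau}Z_b\le\rho^2\Big(1-\frac\tau N\Big)^{1/2}\Big(\frac1N\sum_{b\le N}Z_b^2\Big)^{1/2}. \tag{10}$$
Thus $NQ$ is bounded in $L^2$, which proves the error bound.

Under the convergence hypothesis, $M^{-1}\to L\Sigma$ almost surely. Fatou's lemma and the bound on $\mathbb E\|M\|$ show that $\Sigma$ is almost surely invertible. Convergence of the averages of $\Gamma_b$, with $p/N\to0$, then gives
$$\eta_N:=\max_{p\le b\le N}\|R_b-(1-b/N)I\|\to0\quad\text{almost surely}.$$
If $\tau<N-p$, the stopping rule implies $1-\tau/N<\eta_N$. Hence $\tau/N\to1$ and $R_\tau\to0$. By (10), $NQ\to(L\Sigma)^{-1}$ in probability, and the $L^2$ bound gives convergence of the means. Since $n/N\to L$, the claim follows. □

For Gaussian noise the Fisher information is $\sigma^{-2}\mathbb E\sum_iU_i^\top U_i$. When $\Sigma$ is deterministic, as it is for i.i.d. runs, (8) therefore attains the Cramér–Rao bound asymptotically. Exact unbiasedness then costs nothing to first order.

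We can also compare with [1, Theorem IV.9], which assumes $\lfloor\alpha n/T\rfloor$ disjoint groups of $T$ runs whose input matrices have least singular value at least $c_{\min}$. Each such group satisfies
$$\sum_i\|U_ih\|^2\ge c_{\min}^2\sum_{t<T}\sum_{j\le t}h_j^2=c_{\min}^2\sum_{j<T}(T-j)h_j^2.$$
If this assumption is added to those of Theorem IV.8, we obtain
$$\lim_{n\to\infty}n\operatorname{Var}(\hat g_j)\le\frac{\sigma^2T}{\alpha c_{\min}^2(T-j)}.$$
This is the bound of [1] divided by $T-j$, and it holds under feedback.

## V. Examples

The first example computes the bias of earlier estimators in a simple feedback loop. Let $T=2$ and $G=0$, with Gaussian noise, and write $\kappa=\mathbb E|e_{i,0}|=\sigma\sqrt{2/\pi}$. Suppose run 1 uses the input $(1,\xi)$ with $\xi=\operatorname{sign}(y_{1,0})$, and run 2 uses $(1,2)$. These inputs always span $\mathbb R^2$.

The synthetic impulse of [1] gives run 1 the coefficient $2/(2-\xi)=(4+2\xi)/3$, so its estimate of $g_0$ has mean $2\kappa/3$. Averages over independent pairs converge to this wrong value.

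If all $n$ runs use the input $(1,\xi_i)$ with $\xi_i=\operatorname{sign}(y_{i,0})$, and $\bar\xi$ is the average of the $\xi_i$, then full least squares has
$$\mathbb E\hat g_1=-\kappa\,\mathbb E\frac{\bar\xi^2}{2-\bar\xi^2}\le-\frac\kappa{2n}.$$
In both experiments, Algorithm 1 uses two runs and has zero bias, with variances $\sigma^2$ and $2\sigma^2$.

The second example shows that independence can help, so the exact threshold of Theorem IV.5 does not carry over to Section IV-C. Let $d=1$, and let $(u,y)$ and $(v,z)$ be independent runs with $u_0=v_0=1$. Set
$$\begin{aligned}\hat g_3={}&y_3+(v_1-u_1)y_2+(u_1^2+v_1^2)y_1+v_1v_2\,y_0\\&-v_1z_2-(u_2+u_1v_1)z_1-(u_3-u_1u_2+u_1^3)z_0.\end{aligned}$$
On substituting (1), the coefficient of $g_3$ is one and those of $g_0,g_1,g_2$ vanish. The weight on each output involves only the other run and inputs already committed in its own run. So $\hat g_3$ is unbiased, and two independent runs give four parameters instead of three.

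## VI. Conclusion

Under unknown feedback with delay $d$, exactly $\lceil\log_2(1+r/d)\rceil$ runs are needed to estimate $r$ impulse response parameters without bias. No spanning condition, injected test signal or knowledge of the controller is required. With many runs, zero bias is compatible with the optimal asymptotic covariance.

For independent runs we have found the leading term of the run count for smooth estimators. The exact threshold in that model remains open, as does the question of whether smoothness can be dropped. Systems with process noise or several inputs are also not covered here.
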